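\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hW}{\widehat{W}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\title{The width at which gradient descent fits arbitrary labels\\ with a shallow sigmoidal network}
\author{Claude}
\date{Autonomous unpublished manuscript}

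\begin{document}
\maketitle

\begin{abstract}
How wide must a one-hidden-layer network be for randomly initialized gradient descent to fit arbitrary labels on $n$ random points in $\R^d$? Counting parameters suggests width $n/d$, while known guarantees at the standard scale of initialization need width at least of order $n$. We show that for sigmoidal activations, fixed output weights and $d\lesssim n\lesssim d^2$, the answer is $d$, up to logarithmic factors. Above this width, gradient descent converges linearly to zero loss for any bounded labels, even labels chosen after seeing the inputs. At widths $k$ between $n/d$ and $d$, there are linearly separable labels on which it stalls for $\exp(c\sqrt{d/k})$ iterations, although the network may have nearly $n^2$ parameters. The parameter count is correct when the labeled examples are independent: then $n\,\mathrm{polylog}(n)$ parameters suffice.
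\end{abstract}

\section{Introduction}
\subsection{Motivation}
Networks with more weights than examples are routinely trained to zero error, even on meaningless labels \cite{zhang}. Soltanolkotabi, Javanmard and Lee \cite{SJL} gave an early explanation for networks with $d$ inputs and $k$ hidden units. For the quadratic activation, $k\ge2d$, and $d\le n\le cd^2$ generic inputs, they showed that every local minimum fits the labels exactly, whatever the labels are. For activations such as the sigmoid, erf and tanh, and $k\ge d$, they proved linear convergence of gradient descent, but only for planted labels and from a start near the planted weights. Their experiments suggest that a random start succeeds as soon as $kd$ is somewhat larger than $n$.

This leaves two questions. Does gradient descent from a random start fit arbitrary labels with these activations when $k\approx d$ and $n\approx d^2$? And can the condition $k\gtrsim d$ be replaced by the parameter count $kd\gtrsim n$? Oymak and Soltanolkotabi \cite{OS} proved convergence for arbitrary labels when $kd\gtrsim n^2$, and left the gap down to $kd\gtrsim n$ open.

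We answer both questions up to logarithmic factors. The answer to the first is yes, and the answer to the second is no. The condition $k\gtrsim d$ of \cite{SJL} is the true threshold for arbitrary labels.

\subsection{Problem formulation and models}
The inputs $x_1,\dots,x_n$ are independent and uniform on the unit sphere of $\R^d$, and the labels $y_i$ lie in $[-1,1]$. For a matrix $W\in\R^{k\times d}$ with rows $w_j$ and fixed signs $v_j\in\{\pm1\}$, the network and the loss are
\[
f_W(x)=\frac1{\sqrt k}\sum_{j=1}^kv_j\phi(\ip{w_j}{x}),\qquad
\cL(W)=\frac12\sum_{i=1}^n\big(f_W(x_i)-y_i\big)^2 .
\]
We run gradient descent,
\begin{equation}\label{gd}
W_{\tau+1}=W_\tau-\eta\nabla\cL(W_\tau),
\end{equation}
from a matrix $W_0$ with i.i.d.\ $\mathcal N(0,1)$ entries that is independent of the data. This is the standard scale: the initial pre-activations, the initial outputs and the labels are all of order one. As in \cite{OS} and the global results of \cite{SJL}, only the hidden layer is trained.

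\section{Main results}
\begin{assumption}\label{ass}
The activation $\phi$ is odd, nondecreasing and nonconstant. For some $B\ge1$, $\phi$ and its first seven derivatives are bounded by $B$, and $\phi'(z)\le Be^{-|z|/B}$.
\end{assumption}
This covers tanh and erf. It covers the logistic sigmoid when half of the $v_j$ are positive, because the constant $1/2$ then cancels. For $g\sim\mathcal N(0,1)$ put
\[
\mu=\E\phi'(g)>0,\qquad\lambda=\operatorname{Var}\phi'(g)>0 .
\]
Throughout this section Assumption \ref{ass} holds, the constants $c,C>0$ depend only on $\phi$, the step size satisfies $0<\eta\le cd/n$, and $o(1)$ refers to $d\to\infty$. We also assume $k\le d^{10}$, as wider networks are covered by \cite{OS}.

\subsection{Global convergence for arbitrary labels}
\begin{theorem}\label{upper}
Let $2d\le n\le d^2/\log^Cd$ and $k\ge d\log^Cd$. With probability $1-o(1)$ the inputs have the following property. For every $y\in[-1,1]^n$, with probability at least $1-d^{-2}$ over $W_0$,
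\begin{equation}\label{rate}
\cL(W_\tau)\le(1-\eta\lambda/4)^\tau\,\cL(W_0)\qquad\text{for all }\tau\ge0 .
\end{equation}
\end{theorem}
The labels may depend on the inputs in any way. At the top of the range of $n$, the network has only $n\,\mathrm{polylog}(n)$ weights, compared with $n^2$ in \cite{OS}. The proof applies to any deterministic unit vectors with the four properties in Lemma \ref{inputs}.

\subsection{Failure of narrower networks}
\begin{theorem}\label{lower}
Let $n\ge d\log^Cd$ and $\frac nd\log^Cd\le k\le d/\log^Cd$. Let $\psi:[-1,1]\to[-1,1]$ be a measurable function, possibly depending on $d$ and $k$, such that
\[
\varrho:=\sqrt d\,\E\big[\psi(\ip{x_1}{x_n})\ip{x_1}{x_n}\big]\ge\log^{-2}d .
\]
Put $y_i=\psi(\ip{x_i}{x_n})$ for all $i\le n$. Then with probability $1-o(1)$,
\[
\cL(W_\tau)\ge ck\qquad\text{for all }\tau\le\eta^{-1}\exp\big(c\varrho\sqrt{d/k}\big).
\]
\end{theorem}

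\begin{example}
(a) The choice $\psi=\operatorname{sign}$ gives linearly separable labels, with $\varrho\to\sqrt{2/\pi}$.

(b) The labels can be planted, so that zero loss is attainable. Let $k$ be even, $\phi'(0)>0$ and $a=\sqrt{d/k}/\log d$. Take $v_jw_j^*=2ax_n$ for half of the units and $v_jw_j^*=-ax_n$ for the others. Then $f_{W^*}(x)=\psi_0(\ip{x}{x_n})$ with $\psi_0(z)=\frac{\sqrt k}2(\phi(2az)-\phi(az))$. Let $\psi$ be $\psi_0$ truncated to $[-1,1]$. Then $z\psi(z)\ge0$, and $|\psi(z)|\ge c/\log d$ for $1\le\sqrt d|z|\le2$, so $\varrho\ge c/\log d$. The truncation is inactive at $z=1$ and for $|z|\le C\sqrt{\log d/d}$. Hence $y_i=f_{W^*}(x_i)$ for all $i$ with probability $1-o(1)$.
\end{example}

The mechanism is as follows. Gradient descent first fits the linear trend in the labels. To do so it moves every vector $v_jw_j$ by about $\varrho\sqrt{d/k}$ in the direction $x_n$. This barely changes the pre-activations of the other inputs, but it saturates all units on $x_n$. The prediction there becomes of order $\sqrt k$, and the gradient that could correct it is exponentially small.

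By Theorems \ref{upper} and \ref{lower}, the width beyond which gradient descent fits every bounded labeling in polynomial time is $d$, up to logarithmic factors, across the range $d\lesssim n\lesssim d^2$. When $n=d\,\mathrm{polylog}(d)$, the widest networks in Theorem \ref{lower} have $n^2/\mathrm{polylog}(n)$ weights. So the condition $kd\gtrsim n^2$ of \cite{OS} is nearly sharp at one end of this range and too strong by a factor of nearly $n$ at the other.

\subsection{Independent examples}
To prove Theorem \ref{lower} we must follow a narrow network as it fits the other $n-1$ examples. That analysis also shows that the dependence of the labels on $x_n$ is essential.
\begin{theorem}\label{iid}
Let $2d\le n\le d^2/\log^Cd$ and $kd\ge n\log^Cd$. If the pairs $(x_i,y_i)$ are independent, then \eqref{rate} holds with probability $1-o(1)$.
\end{theorem}
Our results do not cover ReLU or softplus, a trained output layer, or $n\gg d^2$. The threshold may be different in those settings.

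\section{Related Work}
The width needed for a benign landscape with quadratic activations was studied further by Du and Lee \cite{DL}. For most other smooth activations, bad local minima can exist at every width \cite{DLS}, so one has to study the trajectory itself.

The usual method shows that the Jacobian stays well conditioned on a whole ball around the initialization \cite{JGH,DZPS,OS}. The widths it requires have been reduced several times, for example in \cite{KH,Song}. To our knowledge, all previous guarantees for general labels at the standard scale need $k\gtrsim n$. The closest result is \cite{OS}, which has the same model and inputs and needs $k\gtrsim n^2/d$.

At initialization, the Jacobian is well conditioned once $kd\ge n\,\mathrm{polylog}(n)$ \cite{MZ,BAM}. This leads to training guarantees with nearly minimal parameter counts if the initial output is made to vanish and the network is multiplied by a large factor, so that it stays close to its linearization \cite{COB,Dan,BMR,BAM}. Theorem \ref{lower} shows that for arbitrary labels such guarantees do not extend to the standard scale. Failure to fit the data has also been proved for ReLU networks in other regimes. See \cite{HS}, and \cite{GMSN}, where mislabeled points end up with no active units.

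Our proof treats each iterate as a Lipschitz function of the Gaussian matrix $W_0$. Its tools are the Maurey--Pisier inequality \cite{Pis}, Stein kernels in the form used by Chatterjee \cite{Cha}, and leave-one-out trajectories as in \cite{MWCC}. Centering the Jacobian and controlling it through the Gram matrix of the $x_ix_i^T$ are ideas from \cite{SJL}.

\section{Preliminaries and notations}
\subsection{Notations}
Since $\phi$ is odd, replacing $w_j$ by $v_jw_j$ lets us assume that all $v_j=1$. The iteration \eqref{gd} then commutes with permutations of the rows.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_\infty$ for the largest entry in absolute value, and $\circ$ for the entrywise product. Weight space carries the Frobenius norm. The matrix $X\in\R^{n\times d}$ has rows $x_i$, and $X_S$ consists of the rows in $S$. For $a\in\R^n$ put
\[
M(a)=\sum_ia_ix_ix_i^T,\qquad\|a\|_X=\|\diag(a)X\| .
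\]
Fix a large constant $A$ and set
\[
\gamma=(\log d)^{-A},\qquad\eps=\gamma^{3/4},\qquad\alpha=\frac n{kd}.
\]
We take $C=4A+1$ in the theorems, so in all cases
\begin{equation}\label{standing}
2d\le n\le\gamma^4d^2,\qquad1/k\le\alpha\le\gamma^4 .
\end{equation}
The letter $\ell$ stands for a power of $\log d$ whose exponent may change from line to line but \emph{does not depend on $A$}. We choose $A$ last, so that $\ell\gamma^{1/4}\to0$ for each of the finitely many $\ell$ that occur. From now on $c,C$ may also change from line to line, and $d$ is large.

Unless stated otherwise, the data are fixed and expectations are over $W_0$. For a random variable $\xi$ and a number $a>0$, we write $\xi\prec a$ if there is an $\ell$ such that
\[
\|\xi\|_{L^{q\log d}}\le C_q\,\ell a\qquad\text{for every fixed }q\ge1 .
\]
This relation respects sums, products, integrals and maxima over polynomially many variables. It implies $|\xi|\le\ell a$, with a new $\ell$, outside an event of probability smaller than any power of $d$. An event is \emph{negligible} if its probability is at most $\exp(-\log^3d)$. Changing a polynomially bounded variable on a negligible event does not affect a bound $\xi\prec a$ with $a\ge d^{-100}$.

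\subsection{Useful facts about the inputs}
Let $Q_{ii'}=\ip{x_i}{x_{i'}}^2-1/d$. This is the Gram matrix of the matrices $x_ix_i^T-I/d$. The next two lemmas are proved in Appendix \ref{appA}.
\begin{lemma}\label{inputs}
With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item[(X1)] The singular values of $\sqrt{d/n}\,X$ are within $1.1\sqrt{d/n}+\log d/\sqrt d$ of $1$.
\item[(X2)] $|\ip{x_i}{x_{i'}}|\le C\sqrt{\log d/d}$ for $i\ne i'$.
\item[(X3)] $\|Q-I\|\le\ell\sqrt n/d$.
\item[(X4)] $\|X_S\|^2\le\ell_0:=C\log d$ whenever $|S|\le d$.
\end{enumerate}
\end{lemma}
We assume (X1)--(X4) from now on. In particular $\|X\|\le C\sqrt{n/d}\le\sqrt d$ and $\|Q\|\le2$.
\begin{lemma}\label{norms}
For all $a,a'\in\R^n$ and all unit vectors $u\in\R^d$:
\begin{enumerate}
\item[(a)] $\|a\|_\infty\le\|a\|_X\le\|a\|$ and $\|a\|_X\le\ell(\|a\|_\infty+\|a\|/\sqrt d)$.
\item[(b)] $\|M(a)\|_F\le2\|a\|+|\one^Ta|/\sqrt d$, \ $\|M(a)\|\le3\|a\|$, \ and $\|M(a\circ a')\|\le\|a\|_X\|a'\|_X$.
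\item[(c)] $\sum_i(\ip{x_i}u^2-\ell_0/d)_+\le\ell_0$, and hence $\|M(a)\|\le\ell_0(\|a\|_\infty+\sqrt n\|a\|/d)$.
\end{enumerate}
\end{lemma}

\subsection{Derivative calculations}
Let $f(W)=(f_W(x_i))_{i\le n}$ and $r(W)=f(W)-y$. The Jacobian of $f$ is $J=[J_1,\dots,J_k]$ with $J_j=k^{-1/2}\diag(\phi'(Xw_j))X$. Its rows have norm at most $B$, and
\[
\|J_j\|\le C\sqrt\alpha,\qquad\|J\|\le C\sqrt{n/d}.
\]
We have $\nabla\cL=J^Tr$ and $\nabla^2\cL=J^TJ+H$, where $H$ is block diagonal with blocks
\[
H_j=k^{-1/2}M\big(r\circ\phi''(Xw_j)\big).
\]
The $j$th block of $(J(W')-J(W))^Ta$ is $k^{-1/2}M(a\circ a')(w_j'-w_j)$ for some $\|a'\|_\infty\le B$. Using Lemma \ref{norms}(b) here and in the formula for $H_j$, we get
\begin{align}
\|J(W')-J(W)\|&\le Ck^{-1/2}\|W'-W\|_F,\label{Jlip}\\
\|H_j(W')-H_j(W)\|&\le Ck^{-1/2}\big(\|r(W')-r(W)\|+\|r(W)\|_X\|w'_j-w_j\|\big).\label{Hlip}
\end{align}
Let $\Pi$ be the orthogonal projection that replaces each row of a weight matrix by the average row. Put $J^\perp=J(I-\Pi)$ and $p(W)=\frac1k\sum_j\phi'(Xw_j)$. For a matrix $U$ with rows $u_j$,
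\begin{equation}\label{split}
JU=p\circ X\Big(k^{-1/2}\sum_ju_j\Big)+J^\perp U .
\end{equation}

Since $\|r\|_\infty\le2B\sqrt k$ everywhere, $\|H\|\le Cn/d$. By our choice of step size we may therefore assume that $\eta(\|J\|^2+\|H\|)$, $\eta\lambda$, $\eta\mu^2n/d$ and $\eta$ are all at most $1$.

Let $W(s)$, $s\ge0$, be the piecewise linear path with $W(\tau\eta)=W_\tau$. Write $r(s)=r(W(s))$ and
\[
\Delta(s)=W(s)-W_0,\qquad b(s)=k^{-1/2}\sum_j\Delta_j(s),
\]
where $\Delta_j$ is the $j$th row of $\Delta$. \emph{In time integrals, and on the right side of differential equations, everything is evaluated at the most recent iterate.} Thus $\Delta(s)=-\int_0^sJ^Tr$. The descent lemma gives
\begin{equation}\label{descent}
\|r(s)\|\le\|r(0)\|,\qquad\int_0^s\|\nabla\cL\|_F^2\le\|r(0)\|^2,\qquad\|\Delta(s)\|_F\le\sqrt s\,\|r(0)\| .
\end{equation}
By Hoeffding's inequality, $\|r(0)\|_\infty\prec1$. Finally, if $K,H$ are symmetric, $0\preceq\eta K\preceq I$ and $\eta\|H\|\le1$, then expanding the square shows that
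\begin{equation}\label{step}
\|(I-\eta K-\eta H)\delta\|^2+\eta\,\delta^TK\delta\le(1+3\eta\|H\|)\|\delta\|^2 .
\end{equation}

\subsection{Useful probabilistic inequalities}
Let $F$ be a Lipschitz function of $W_0$ with values in a finite-dimensional space with a seminorm, and let $G$ be an independent copy of $W_0$. The Maurey--Pisier inequality \cite[Theorem 2.2]{Pis} states that for $q\ge1$,
\begin{equation}\label{pisier}
\big(\E\|F-\E F\|^q\big)^{1/q}\le\tfrac\pi2\big(\E\|DF(W_0)[G]\|^q\big)^{1/q}.
\end{equation}
Given $W_0$, the derivative $DF[G]$ is a centered Gaussian. For scalar $F$ it follows that $\|\nabla F\|\prec a$ implies $|F-\E F|\prec a$. For matrix-valued $F$ we use the following bound \cite[Theorem 4.1.1]{Tro}. A centered Gaussian matrix $Z$ of size polynomial in $d$ satisfies
\begin{equation}\label{nck}
\big(\E\|Z\|^q\big)^{1/q}\le C\sqrt{q+\log d}\,\big(\|\E ZZ^T\|+\|\E Z^TZ\|\big)^{1/2}.
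\end{equation}

\section{Proof of global convergence results}
While $H$ is small, the iterates are Lipschitz functions of $W_0$. Lipschitz functions of a Gaussian matrix obey many of the same estimates as the Gaussian matrix itself, and these estimates show that $H$ remains small unless a single residual becomes large. The two convergence theorems differ only in how such a residual is excluded.

\subsection{Key lemmas on nearly Gaussian weights}
\begin{definition}
Let $\hW$ be a Lipschitz function of $W_0$ that commutes with row permutations and satisfies $\|\hW-W_0\|_F\le d^{50}$. Denote the rows of $\hW$ and $W_0$ by $\hw_j$ and $w_j^0$, and put $\bar w=\E\hw_1$. We call $\hW$ \emph{nearly Gaussian} if its derivatives with respect to $W_0$ satisfy
\[
\|D\hW\|\prec1,\qquad\|D(\hw_1-w_1^0)\|\prec\eps .
\]
We call it \emph{tame} if in addition $\|X\bar w\|_\infty\le\ell\eps$ and $\|X\bar w\|\le\ell\eps\sqrt d$.
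\end{definition}
If $\hW$ is tame, so is $W_0+\theta(\hW-W_0)$ for every $\theta\in[0,1]$. By \eqref{pisier}, a nearly Gaussian matrix satisfies
\begin{equation}\label{entry}
|\ip{\hw_j-w_j^0-\bar w}{x}|\prec\eps\qquad\text{for every fixed unit vector }x .
\end{equation}
The following three lemmas are proved in Appendix \ref{appB}.

\begin{lemma}\label{clt}
If $\hW$ is nearly Gaussian, there is a number $\sigma$ with $|\sigma-1|\le\ell\eps$ such that for each $h\in\{\phi,\phi',\dots,\phi^{(4)}\}$,
\[
\big\|\E h\big(X(\hw_1-\bar w)\big)-\E h(\sigma g)\,\one\big\|\le\ell\eps\sqrt d .
\]
\end{lemma}

\begin{lemma}\label{jac}
Let $\hW$ be tame.
\begin{enumerate}
\item[(a)] $\|p(\hW)-\mu\one\|_\infty\prec\eps$, and $\|p(\hW)-\hat\mu\one\|\prec\eps\sqrt d$ for a number $\hat\mu$ with $|\hat\mu-\mu|\le\ell\eps$.
\item[(b)] $\|J^\perp(\hW)-J^\perp(W_0)\|\prec\eps$ and $\|J^\perp(W_0)J^\perp(W_0)^T-\lambda I\|\prec\eps$.
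\end{enumerate}
\end{lemma}

\begin{lemma}\label{hess}
Let $\hW$ be tame and put $\tilde f=f(\hW)-\E f(\hW)$.
\begin{enumerate}
\item[(a)] For deterministic $m\in\R^n$, \ $\|M(m\circ\phi''(X\hw_j))\|\prec\|m\|_\infty+(\|m\|+\|X^Tm\|)/\sqrt d$.
\item[(b)] $\|\tilde f\|_\infty\prec1$, and $\|M(\tilde f\circ\phi''(X\hw_j))\|\le\xi+\ell\|X^T\tilde f\|/\sqrt d$ with $\xi\prec\sqrt{n/d}$.
\end{enumerate}
\end{lemma}

\subsection{Control of the trajectory}
Let $T\in[\log^2d,\log^2d+1]$ be a multiple of $\eta$. For $t\le T$ define
\[
\Lambda_t=\max\Big\{\frac1\eps\int_0^t\|H\|,\ \ \frac1{\gamma\sqrt k}\sup_{s\le t}\|r(s)\|_X\Big\}.
\]
We call the time $t$ \emph{good} if $\E\min(\Lambda_t,3)\le1$.

\begin{proposition}\label{core}
Let $t\le T$ be good and let $x$ be a fixed unit vector. With probability at least $1-d^{-2}$, the following hold for all $s\le t$.
\begin{enumerate}
\item[(P1)] $\Lambda_t\le2$, \ $\int_0^t\|H\|\le\ell\gamma$, \ and $\|r(0)\|_\infty\le\ell$.
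\item[(P2)] At $W(s)$ we have $JJ^T\succeq\frac\lambda2I$ and $\|p-\mu\one\|_\infty\le\ell\eps$.
\item[(P3)] $\|b(s)\|\le\ell\sqrt d$, \ $\|W(s)\|\le\ell(\sqrt k+\sqrt d)$, \ and $\max_j|\ip{\Delta_j(s)-b(s)/\sqrt k}{x}|\le\ell\eps$.
\item[(P4)] The vector $z(s)=r(s)-r(0)-\mu Xb(s)+\lambda\int_0^sr$ satisfies
\[
\|z(s)\|\le\ell\eps\sqrt n,\qquad\|z(s)\|_\infty\le\ell(\sqrt d+\gamma\eps\sqrt k).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: sensitivity to the initialization.} Fix $W_0$ with $\Lambda_t<3$. Let $\delta(s)$ be the derivative of $W(s)$ in a unit direction $\delta(0)$. It solves $\dot\delta=-(J^TJ+H)\delta$. Iterating \eqref{step} gives, for $s\le t$,
\begin{equation}\label{sens}
\|\delta(s)\|_F^2+\int_0^s\|J\delta\|^2\le e^{9\eps}\le2 .
\end{equation}
For a single row it follows that
\begin{equation}\label{sens1}
\|\delta_j(s)-\delta_j(0)\|\le\int_0^s\big(\|J_j\|\|J\delta\|+2\|H\|\big)\le C\sqrt{\alpha T}+6\eps\le7\eps .
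\end{equation}
The function $\Lambda_t$ is locally Lipschitz. By \eqref{Hlip} and \eqref{sens}, almost everywhere on $\{\Lambda_t<3\}$,
\[
\|\nabla\Lambda_t\|\le CT(\sqrt\alpha+\gamma)/\eps+C\sqrt\alpha/\gamma\le\log^{-2}d .
\]
So $\min(\Lambda_t,3)$ is globally $\log^{-2}d$-Lipschitz. Since $t$ is good, Gaussian concentration shows that $\{\Lambda_t\ge2\}$ is negligible.

\emph{Step 2: the iterates are tame.} Put $\chi=\min\{1,(3-\Lambda_t)_+\}$ and $\hW(s)=W_0+\chi\Delta(s)$. The derivative of $\hW(s)$ is polynomially bounded, and $\hW(s)=W(s)$ on the open set $\{\Lambda_t<2\}$. So we may pass freely between the two in bounds of the form $\xi\prec a$. By \eqref{sens} and \eqref{sens1}, $\hW(s)$ is nearly Gaussian. The vector $m=m(s)=\E r(\hW(s))$ satisfies
\begin{equation}\label{mbound}
\|m\|\le\ell\sqrt n,\qquad\|m\|_\infty\le3\gamma\sqrt k .
\end{equation}
The rows are exchangeable, so $\E\phi(X\hw_1)=(m+y)/\sqrt k$. With \eqref{entry} this gives $|\E\phi(\ip{\bar w}{x_i}+g)|\le\ell\eps$ for every $i$. The function $a\mapsto\E\phi(a+g)$ is odd and increasing, with slope $\mu$ at $0$. Hence $\|X\bar w\|_\infty\le\ell\eps$. By the mean value theorem,
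\[
\E\phi(X\hw_1)-\E\phi(X(\hw_1-\bar w))=\nu\circ X\bar w,\qquad\|\nu-\mu\one\|_\infty\le\ell\eps .
\]
The first term has norm at most $\ell\sqrt{n/k}=\ell\sqrt{\alpha d}$. The second has norm at most $\ell\eps\sqrt d$ by Lemma \ref{clt}, since $\phi$ is odd. Thus $\|X\bar w\|\le\ell\eps\sqrt d$, and $\hW(s)$ is tame.

\emph{Step 3: the Hessian.} By \eqref{split}, $\|X^T(p\circ r)\|\le\|\nabla\cL\|_F$. Therefore
\[
\hat\mu\|X^Tr\|\le\|\nabla\cL\|_F+\|r\|_X\|p-\hat\mu\one\| .
\]
Integrating, and using \eqref{descent} and Lemma \ref{jac}(a), we find
\begin{equation}\label{lin}
\int_0^t\|X^Tr\|\prec\sqrt n+\gamma\eps\sqrt{kd}\le2\gamma\eps\sqrt{kd}.
\end{equation}
By Jensen's inequality the same bound holds for $m$, and hence for $\tilde f=r-m$. Lemma \ref{hess} with \eqref{mbound} and \eqref{lin} now gives
\[
\int_0^t\|H\|\prec\gamma+\sqrt\alpha+\gamma\eps\le3\gamma,
\]
which proves (P1).

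We need a better bound when one example is left out. Let $H_j^{i}$ be $H_j$ without the term of example $i$. We claim that
\begin{equation}\label{Hi}
\int_0^t\|H_j^ix_i\|\prec\gamma\eps .
\end{equation}
At each time, let $S$ consist of $i$ and the indices of the $d-1$ largest $|m_{i'}|$. This set is deterministic. Write $m_S$ for $m$ with the entries outside $S$ set to zero. Then $r$ with its $i$th entry deleted equals $m_{S\setminus i}+m_{S^c}+\tilde f-\tilde f_ie_i$. By (X2) and (X4),
\[
\|M(m_{S\setminus i}\circ\phi''(Xw_j))x_i\|\le B\|X_S\|\|m\|\max_{i'\ne i}|\ip{x_i}{x_{i'}}|\le\ell\sqrt{n/d}.
\]
Also $\|m_{S^c}\|_\infty\le\|m\|/\sqrt d$ and $\|X^Tm_{S^c}\|\le\|X^Tm\|+\ell\|m\|$. Apply Lemma \ref{hess}(a) to $m_{S^c}$ and Lemma \ref{hess}(b) to the last two terms. With \eqref{lin}, the integral in \eqref{Hi} is $\prec\sqrt\alpha+\gamma\eps$, as claimed.

\emph{Step 4: Euclidean bounds.} The quantities below are polynomially Lipschitz in the time variables and in $\theta$. Their bounds therefore hold uniformly, by a union bound over a polynomial grid. Lemma \ref{jac} and $JJ^T\succeq J^\perp(J^\perp)^T$ give (P2).

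Let $\bar p$ and $\bar J^\perp$ be the averages of $p$ and $J^\perp$ over the segment $W_0+\theta\Delta(s)$, $\theta\in[0,1]$. By \eqref{split},
\begin{equation}\label{identity}
r(s)-r(0)=\bar p\circ Xb(s)-\int_0^s\bar J^\perp(J^\perp)^Tr .
\end{equation}
The points of the segment are tame. So Lemma \ref{jac} gives
\begin{equation}\label{kernel}
\|\bar p-\mu\one\|_\infty\le\ell\eps,\qquad\|\bar J^\perp J^\perp(W(s'))^T-\lambda I\|\le\ell\eps\quad\text{for all }s'\le t .
\end{equation}
Since $\|r\|\le\ell\sqrt n$, \eqref{identity} yields $\|Xb(s)\|\le\ell\sqrt n$, and then $\|z(s)\|\le\ell\eps\sqrt n$. By (X1), $\|b(s)\|\le\ell\sqrt d$.

By \eqref{pisier} and \eqref{nck}, $\|\hW-\E\hW\|\prec\sqrt k+\sqrt d$. The rows of $\E\hW$ are equal, so the same bound holds for $\|(I-\Pi)\hW\|$. Moreover $\|\Pi W(s)\|\le\|W_0\|+\|b(s)\|$. This gives the second claim of (P3). The third follows from \eqref{entry} by subtracting the average over $j$.

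\emph{Step 5: the entrywise bound.} Consider coordinate $i$ of \eqref{identity}. By \eqref{kernel} and $\|r\|_\infty\le2\gamma\sqrt k$, replacing $\bar p_i$ by $\mu$ and the diagonal entry of $\bar J^\perp(J^\perp)^T$ by $\lambda$ costs at most $\ell(\sqrt d+\gamma\eps\sqrt k)$. The off-diagonal entries contribute $k^{-1/2}\sum_ja_{ij}Y_{ij}(s)$, where
\[
a_{ij}=\int_0^1\phi'(\ip{w_j^0+\theta\Delta_j(s)}{x_i})\,d\theta-\bar p_i,\qquad
Y_{ij}(s)=\frac1{\sqrt k}\int_0^s\sum_{i'\ne i}r_{i'}\phi'(\ip{w_j}{x_{i'}})\ip{x_{i'}}{x_i}.
\]
By \eqref{sens}, on $\{\Lambda_t<3\}$ the derivative of $Y_{ij}(s)$ in any unit direction is at most
\[
\int_0^s\big(C\sqrt\alpha\|J\delta\|+\|H_j^ix_i\|\|\delta_j\|\big)\le C\sqrt{\alpha T}+2\int_0^t\|H_j^ix_i\| .
\]
So \eqref{pisier} and \eqref{Hi} give $|\chi Y_{ij}-\E\chi Y_{ij}|\prec\gamma\eps$. The mean does not depend on $j$, while $\sum_ja_{ij}=0$ and $|a_{ij}|\le2B$. The off-diagonal contribution is therefore at most $\ell\gamma\eps\sqrt k$. This completes (P4).
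\end{proof}

\begin{corollary}\label{close}
Suppose that for every good $t\le T$, with probability at least $0.95$,
\begin{equation}\label{flat}
\sup_{s\le t}\|r(s)\|_\infty\le\ell\gamma\eps\sqrt k .
\end{equation}
Then $T$ is good, and \eqref{rate} holds with probability at least $1-d^{-2}$.
\end{corollary}
\begin{proof}
By Lemma \ref{norms}(a), $\Lambda_0\prec\sqrt\alpha/\gamma$, so $0$ is good. Let $t$ be good. Then (P1), \eqref{flat} and Lemma \ref{norms}(a) show that $\Lambda_t\le\ell(\gamma^{1/4}+\eps+\sqrt\alpha/\gamma)\le1/4$ with probability at least $0.9$. Hence $\E\min(\Lambda_t,3)\le0.55$. This expectation is continuous in $t$ and never lies in $(0.55,1]$, so $T$ is good.

Now work on the event of Proposition \ref{core} with $t=T$. A step taken where $JJ^T\succeq\frac\lambda4I$ multiplies the loss by at most $1-\eta\lambda/4$. By (P2) this applies up to time $T$, so $\|r(T)\|\le\ell\sqrt ne^{-\lambda T/8}$. As long as it continues to apply, the further length of the path is at most $C\sqrt{n/d}\,\|r(T)\|=o(1)$. By \eqref{Jlip} and induction, it applies forever.
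\end{proof}

\subsection{Proof of Theorem \ref{upper}}
Here $\sqrt d\le\gamma^2\sqrt k$. Let $t$ be good. By (P1), (P3) and (P4), for all $i$ and all $s\le t$,
\[
\Big|r_i(s)+\lambda\int_0^sr_i\Big|\le E:=\ell\gamma\eps\sqrt k .
\]
In a step of length $\eta'\le\eta$, the integral $I=\int_0^sr_i$ therefore changes to $(1-\eta'\lambda)I+\eta'e$ with $|e|\le E$. By induction $|I|\le E/\lambda$, and so $|r_i(s)|\le2E$. This is \eqref{flat}, and Corollary \ref{close} finishes the proof. \qed

\subsection{Proof of Theorem \ref{iid}}\label{secloo}
We first show that the trajectory is stable under a small extra force.
\begin{lemma}\label{compare}
Suppose that $\Lambda_t\le2$. Let $W'$ solve $\dot W'=-\nabla\cL(W')-F$ with $W'(0)=W_0$, where the force $F$, with rows $F_j$, is constant during each step. Put $\delta=W'-W$ and let $\omega\le\gamma\sqrt{d/n}$. Assume that for $s\le t$ we have $\int_0^s\max_j\|F_j\|\le\omega$ whenever $\max_j\|\delta_j\|\le1$ at all iterates before time $s$. Then on $[0,t]$,
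\[
\|\delta\|_F\le2\sqrt k\,\omega,\qquad\max_j\|\delta_j\|\le1 .
\]
\end{lemma}
\begin{proof}
Let $\bar K$ and $\bar H$ be the averages of $J^TJ$ and $H$ over the segment from $W$ to $W'$. Then $\dot\delta=-(\bar K+\bar H)\delta-F$. Put $e^2=\delta^T\bar K\delta$ and $V(s)^2=\|\delta(s)\|_F^2+\int_0^se^2$. Along the segment the residual differs from $r(W)$ by at most $e$. So \eqref{Hlip} gives
\[
\|\bar H\|\le\|H(W)\|+C\big(e/\sqrt k+\gamma\max_j\|\delta_j\|\big).
\]
Assume that $V\le2\sqrt k\omega$ and $\max_j\|\delta_j\|\le1$ at all iterates before time $s$. Since $\eta e^2\le\|\delta\|_F^2$, we have $\int_0^se^2\le4k\omega^2$. Hence $\int_0^s\|\bar H\|\le2\eps+C(\sqrt T\omega+\gamma T)\le3\eps$. By \eqref{step} and the triangle inequality, a step of length $\eta'$ takes $V$ to at most $(1+3\eta'\|\bar H\|)^{1/2}V+\eta'\|F\|_F$. Thus $V(s)\le e^{5\eps}\sqrt k\omega\le2\sqrt k\omega$. The $j$th row of $\bar K\delta$ has norm at most $C\sqrt\alpha\,e$, so
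\[
\|\delta_j(s)\|\le C\sqrt{\alpha kT}\,\omega+3\eps+\omega\le C\gamma\sqrt T+4\eps\le1 .
\]
The lemma follows by induction.
\end{proof}

Let $W^{i}(s)$ be the path of gradient descent from $W_0$ without example $i$. It is independent of $x_i$. The function $x\mapsto f_W(x)$ is odd and $B\|W\|$-Lipschitz. By concentration on the sphere and a grid in time, with probability $1-o(1)$ over the data and $W_0$,
\begin{equation}\label{fresh}
|f_{W^i(s)}(x_i)|\le1+\|W^i(s)\|\log d/\sqrt d\qquad\text{for all $i$ and all }s\le T .
\end{equation}
By Markov's inequality, with probability $1-o(1)$ the data are such that \eqref{fresh} has conditional probability at least $0.99$. Fix such data, and let $t$ be good. Work on the intersection of \eqref{fresh} with the event of Proposition \ref{core}.

The path $W^i$ is gradient descent on the full loss with the extra force $F=-r_i(W^i)\nabla f_i(W^i)$. While $\max_j\|\delta_j\|\le1$, (P3) gives $\|W^i\|\le\|W\|+\sqrt k\le\ell(\sqrt k+\sqrt d)$. By \eqref{fresh}, $|r_i(W^i)|\le\ell(1+\sqrt{k/d})$ at such times. Lemma \ref{compare} therefore applies with $\omega=\ell(k^{-1/2}+d^{-1/2})$, because
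\[
\omega\sqrt{n/d}=\ell(\sqrt\alpha+\sqrt n/d)\le\gamma .
\]
We conclude that for all $s\le t$,
\[
|r_i(s)|\le|r_i(W^i(s))|+B\|\delta\|_F\le\ell(1+\sqrt{k/d})\le\ell\gamma\eps\sqrt k .
\]
This is \eqref{flat}. By Corollary \ref{close}, $T$ is good and \eqref{rate} holds. \qed

\section{Proof of the lower bound}
We prove Theorem \ref{lower}. Write $(x_*,y_*)$ for the last example. In this section $n$, $X$, $y$, $r$, $J$, $\cL$ and $W(s)$ refer to the problem \emph{without} that example, and $W'(s)$ is the path of gradient descent on all the examples. Besides \eqref{standing} we now have $d/n\le\gamma^4$ and $k/d\le\gamma^4$. Put $R=\varrho\sqrt{d/k}$, so that $R\ge\log^2d$.

Given $x_*$, the remaining examples are independent. By Section \ref{secloo} and Chebyshev's inequality, with probability $1-o(1)$ the data are such that $T$ is good and
\[
\ip{Xx_*}{y}\ge\frac{\varrho n}{2\sqrt d}.
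\]
Fix such data, and work on the event of Proposition \ref{core} with $t=T$ and $x=x_*$. The variable $\ip{Xx_*}{f(W_0)}$ is centered and $Cn/d$-Lipschitz in $W_0$. So we may also assume that it is at most $\ell n/d$ in absolute value, and that $\max_j|\ip{w_j^0}{x_*}|\le\log d$.

\subsection{All units saturate}
Below, $O(\cdot)$ refers to the Euclidean norm. By (P2),
\[
\dot b=-X^T(p\circ r)=-\mu X^Tr+O(\ell\eps n/\sqrt d).
\]
Integrate this and use $\|b\|\le\ell\sqrt d\le\ell\eps n/\sqrt d$. The result is $X^T\int_0^sr=O(\ell\eps n/\sqrt d)$. Also $\|X^TX-\frac ndI\|\le\eps n/d$ by (X1). Substituting (P4) for $r$ therefore gives
\[
\dot b=-\mu X^Tr(0)-\frac{\mu^2n}d\,b+O(\ell\eps n/\sqrt d).
\]
Since $\ell\eps=o(\varrho)$, the component $a=\ip b{x_*}$ satisfies
\[
\dot a\ge\frac{\mu^2n}d\Big(\frac{\varrho\sqrt d}{4\mu}-a\Big),\qquad a(0)=0 .
\]
Recall that $\eta\mu^2n/d\le1$. Hence $a\ge c\varrho\sqrt d$ at all iterates in $[t_0,T]$, where $t_0=d/(\mu^2n)$. By (P3), at these iterates
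\begin{equation}\label{sat}
\min_j\ip{w_j}{x_*}\ge cR .
\end{equation}

\subsection{The last example cannot prevent saturation}
The path $W'$ is gradient descent on $\cL$ with the extra force
\[
F_j=k^{-1/2}\big(f_{W'}(x_*)-y_*\big)\phi'(\ip{w_j'}{x_*})\,x_* .
\]
Since $|f_{W'}|\le B\sqrt k$, we always have $\|F_j\|\le C\phi'(\ip{w'_j}{x_*})\le C$. At iterates in $[t_0,T]$ with $\max_j\|w_j'-w_j\|\le1$, \eqref{sat} and Assumption \ref{ass} give $\|F_j\|\le Ce^{-cR}$. So Lemma \ref{compare} applies with $\omega=Cd/n\le\gamma\sqrt{d/n}$. On $[0,T]$ we obtain $\max_j\|w_j'-w_j\|\le1$, and by \eqref{Jlip} also $\|J(W')-J(W)\|\le C\omega=o(1)$.

\subsection{Saturation persists}
By the last two bounds, (P2), \eqref{sat} and \eqref{Jlip}, the following hold at all iterates of $W'$ in $[t_0,T]$, and at all points within Frobenius distance $1$ of $W'(T)$:
\begin{equation}\label{trap}
JJ^T\succeq\tfrac\lambda4I,\qquad\min_j\ip{w_j'}{x_*}\ge cR,\qquad\|F\|_F\le C\sqrt k\,e^{-c_1R}.
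\end{equation}
Here $c_1>0$ is a constant. Since $\eta\|\nabla^2\cL\|\le1$, a step from such a point changes $\cL$ to at most
\[
\cL-\frac\eta2\|\nabla\cL\|_F^2+\frac\eta2\|F\|_F^2\le(1-\eta\lambda/4)\cL+C\eta ke^{-2c_1R}.
\]
We have $\cL\le Cnk$ everywhere. So until $W'$ leaves the unit ball around $W'(T)$, the iterate at time $s\ge T$ satisfies $\cL\le Cnk(e^{-\lambda s/4}+e^{-2c_1R})$. The speed of $W'$ is then at most $d^3(e^{-\lambda s/8}+e^{-c_1R})$. Because $T,R\ge\log^2d$, the integral of this bound over $[T,e^{c_1R/2}]$ is $o(1)$. Hence \eqref{trap} holds at all iterates with times in $[t_0,e^{c_1R/2}]$.

At these iterates $f_{W'}(x_*)\ge\sqrt k\,\phi(cR)\ge c\sqrt k$, while $|y_*|\le1$. So the loss on the full data set is at least $ck$. That loss is nonincreasing along $W'$, so the bound holds at the earlier iterates too. \qed

\appendix
\section{Proof of preliminary lemmas}\label{appA}
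\subsection{Proof of Lemma \ref{inputs}}
Write $x_i=g_i/\|g_i\|$ with standard Gaussian vectors $g_i$. With probability $1-o(1)$, all $\|g_i\|$ equal $\sqrt d+O(\sqrt{\log d})$. The singular values of an $n'\times d'$ Gaussian matrix with $n'\ge d'$ are within $\sqrt{d'}+u$ of $\sqrt{n'}$, except with probability $2e^{-u^2/2}$ \cite[Corollary 5.35]{Ver}. Taking $u=0.1\sqrt d$ gives (X1). Taking $u=C\sqrt{d\log d}$, with a union bound over the at most $n^d$ sets of size $d$, gives (X4). Concentration on the sphere gives (X2).

For (X3) we use \cite[Theorem 5.62]{Ver}. It states that if $q_1,\dots,q_n$ are independent unit vectors in $\R^N$, $n\le N$,  with $\E q_iq_i^T=I/N$, then their Gram matrix $\Gamma$ satisfies
\[
\E\|\Gamma-I\|\le C\Big(\log n\cdot\E\max_i\sum_{i'\ne i}\Gamma_{ii'}^2\Big)^{1/2}.
\]
Take $q_i=(x_ix_i^T-I/d)/\sqrt{1-1/d}$ in the space of traceless symmetric matrices. Rotations act irreducibly on this space, so the second moment condition holds. Here $\Gamma=Q/(1-1/d)$ and $\E\max_{i\ne i'}\Gamma_{ii'}^2\le C\log^2d/d^2$. Markov's inequality gives (X3). \qed

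\subsection{Proof of Lemma \ref{norms}}
(a) The first two bounds hold because the $x_i$ are unit vectors. For the third, sort the $|a_i|$ in decreasing order and cut the indices into consecutive blocks $S_1,S_2,\dots$ of size $d$. By (X4),
\[
\|a\|_X^2\le\ell_0\sum_\nu\|a_{S_\nu}\|_\infty^2\le\ell_0\big(\|a\|_\infty^2+\|a\|^2/d\big).
\]

(b) We have $M(a)=\sum_ia_i(x_ix_i^T-I/d)+(\one^Ta)I/d$. The first part has squared Frobenius norm $a^TQa\le2\|a\|^2$, and $|\one^Ta|\le d\|a\|$. This gives the first two bounds. The third follows from $M(a\circ a')=(\diag(a)X)^T\diag(a')X$.

(c) By (X4), fewer than $d$ indices have $\ip{x_i}u^2>\ell_0/d$, and these terms sum to at most $\ell_0$. The bound on $u^TM(a)u=\sum_ia_i\ip{x_i}u^2$ follows. \qed

\section{Proof of key lemmas}\label{appB}
\subsection{Proof of Lemma \ref{clt}}
Put $w=\hw_1-\bar w$, viewed as a function of $W_0$. Define the $d\times d$ matrix
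\[
\Theta=\int_0^1Dw(W_0)\,\E_G\big[Dw(\theta W_0+\sqrt{1-\theta^2}\,G)\big]^T\,d\theta .
\]
The Gaussian covariance identity (see \cite{Cha}) gives
\[
\E[\ip wx\,u(\ip wx)]=\E[u'(\ip wx)\,x^T\Theta x]
\]
for every fixed $x$ and every smooth function $u$ with bounded derivative. Since $\hW$ is nearly Gaussian, $\|\Theta-I\|\prec\eps$. Let $\sigma^2=\E\tr\Theta/d$ and $\zeta_i=\sqrt s\ip w{x_i}+\sqrt{1-s}\,\sigma g$, with $g$ independent of $W_0$. Then for $0<s<1$,
\[
2\frac d{ds}\E h(\zeta_i)=\E\big[h''(\zeta_i)\ip{\Theta-I}{x_ix_i^T-I/d}\big]+\operatorname{Cov}\big(\E_gh''(\zeta_i),\tr\Theta/d\big).
\]
View both terms as vectors indexed by $i$. The first has norm at most $B\|Q\|^{1/2}\E\|\Theta-I\|_F\le\ell\eps\sqrt d$. To bound the second, take a unit vector $a\in\R^n$. The gradient of $\sum_ia_i\E_gh''(\zeta_i)$ is $\prec\|X\|$, so this sum has standard deviation at most $\ell\|X\|$. The standard deviation of $\tr\Theta/d$ is at most $\ell\eps$. So the second term has norm at most $\ell\eps\|X\|\le\ell\eps\sqrt d$. Integrating over $s$ proves the lemma. \qed

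\medskip
If $\hW$ is tame, the bound on $\|X\bar w\|$ lets us restore the mean:
\begin{equation}\label{mean}
\E h(X\hw_j)=\E h(\sigma g)\,\one+e_h,\qquad\|e_h\|\le\ell\eps\sqrt d,\qquad\|e_h\|_X\le\ell .
\end{equation}
The last bound follows from Lemma \ref{norms}(a). For the odd functions $h=\phi''$ and $h=\phi^{(4)}$, the first term vanishes.

\subsection{Proof of Lemma \ref{jac}}
(a) By \eqref{entry} and tameness, $\|X(\hW-W_0)^T\|_\infty\prec\eps$. Together with $\|p(W_0)-\mu\one\|_\infty\prec k^{-1/2}$, this gives the first claim. Each entry of $p(\hW)$ has gradient $\prec k^{-1/2}$, so $\|p-\E p\|\prec\sqrt{n/k}=\sqrt{\alpha d}$. The second claim follows from \eqref{mean}, with $\hat\mu=\E\phi'(\sigma g)$.

(b) \emph{The initial Jacobian.} Let $J_c=J(W_0)-\E J(W_0)$. Then $J_cJ_c^T$ is a sum of $k$ independent positive semidefinite matrices of norm at most $C\alpha$. Since $\phi'$ is even, its Hermite expansion gives
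\[
\E J_cJ_c^T=\sum_{\nu\ge2}c_\nu^2(XX^T)^{\circ(\nu+1)},\qquad\sum_{\nu\ge2}c_\nu^2=\lambda .
\]
We have $(XX^T)^{\circ2}=Q+\one\one^T/d$. An entrywise product with a positive semidefinite matrix of unit diagonal does not increase the operator norm. Hence for $\nu\ge2$,
\[
\|(XX^T)^{\circ(\nu+1)}-I\|\le\|Q-I\|+\|X\|^2/d\le\ell\gamma^2 .
\]
The matrix Bernstein inequality \cite[Theorem 6.1.1]{Tro}, with summands and variance both bounded by $C\alpha$, gives $\|J_cJ_c^T-\E J_cJ_c^T\|\prec\sqrt\alpha$. Finally, $J^\perp(W_0)=J_c-J_c\Pi$, and $\|J_c\Pi\|=\|p(W_0)-\mu\one\|_X\prec\sqrt\alpha$. This proves the second claim.

\emph{The matrix of second derivatives.} We next show that
\begin{equation}\label{Phi}
\|\phi''(X\hW^T)\|\prec\eps\sqrt{kd}.
\end{equation}
The mean of this $n\times k$ matrix has norm at most $\ell\eps\sqrt{kd}$, by \eqref{mean}. Its derivative in the direction $G$ is $Z=\phi'''(X\hW^T)\circ(XU^T)$, where $U=D\hW[G]$. Given $W_0$, the matrix $U$ is Gaussian with covariance at most $K^2I$, where $K=\|D\hW\|\prec1$. Summing over columns and over rows, respectively,
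\[
\|\E_GZZ^T\|\le kB^2K^2\|X\|^2,\qquad\|\E_GZ^TZ\|\le nB^2K^2 .
\]
Both are $\prec\gamma^4kd$ by \eqref{standing}. So \eqref{pisier} and \eqref{nck} give \eqref{Phi}. It also applies to the tame matrix $W_0$.

\emph{The change in the Jacobian.} Put $F=J(\hW)-J(W_0)$. The blocks of $\E F$ are equal, so $\E F(I-\Pi)=0$, and it suffices to bound $\|F-\E F\|$. For $N\in\R^{n\times k}$ and $U\in\R^{k\times d}$, let $Z(N,U)$ be the matrix whose row $i$ and block $j$ equal $k^{-1/2}N_{ij}\ip{u_j}{x_i}x_i^T$. Then
\begin{equation}\label{DF}
DF[G]=Z\big(\phi''(X\hW^T)-\phi''(XW_0^T),\,G\big)+Z\big(\phi''(X\hW^T),\,D(\hW-W_0)[G]\big).
\end{equation}
Fix $N$, with columns $N_j$. Let $U$ be a centered Gaussian with covariance at most $K^2I$, each of whose rows has covariance at most $\kappa^2I$. By the Schur product theorem,
\[
\E ZZ^T\preceq\frac{\kappa^2}k\sum_j\diag(N_j)\Big(Q+\frac{\one\one^T}d\Big)\diag(N_j)\preceq\kappa^2\Big(2\|N\|_\infty^2+\frac{\|N\|^2}{kd}\Big)I .
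\]
For any fixed $U'\in\R^{k\times d}$,
\[
\E\|ZU'\|^2\le\frac{K^2}k\sum_{i,j}N_{ij}^2\ip{u'_j}{x_i}^2\le C\alpha K^2\|N\|_\infty^2\|U'\|_F^2 .
\]
In the first term of \eqref{DF} we have $\kappa=K=1$, $\|N\|_\infty\prec\eps$ and $\|N\|\prec\eps\sqrt{kd}$. In the second we have $\kappa\prec\eps$, $K\prec1$, $\|N\|_\infty\le B$ and $\|N\|\prec\eps\sqrt{kd}$. So \eqref{pisier} and \eqref{nck} give $\|F-\E F\|\prec\eps$. \qed

\subsection{Proof of Lemma \ref{hess}}
(a) Write $m^{(\nu)}=m\circ\phi^{(\nu)}(X\hw_j)$ and $\dot w=D\hw_j[G]$. Given $W_0$, the vector $\dot w$ is Gaussian with covariance at most $K^2I$, where $K\prec1$. We apply \eqref{pisier} three times, each time bounding the mean by \eqref{mean}.

First, $\one^Tm^{(4)}$ has mean at most $\ell\sqrt d\|m\|$ in absolute value, and gradient $\prec\|X\|\|m\|$. So $|\one^Tm^{(4)}|\prec\sqrt d\|m\|$. By Lemma \ref{norms}(b), $\|M(m^{(4)})\|_F\prec\|m\|$.

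Second, the mean of $X^Tm^{(3)}$ has norm at most $B\|X^Tm\|+\ell\sqrt d\|m\|_X$. Its derivative is $M(m^{(4)})\dot w$, whose norm is $\prec\|m\|$ by the first step. So
\[
\|X^Tm^{(3)}\|\prec\|X^Tm\|+\sqrt d\|m\|_X+\|m\| .
\]

Third, the mean of $M(m^{(2)})$ is $M(m\circ e_{\phi''})$, which has norm at most $\ell\|m\|_X$. Its derivative is the symmetric matrix $Z=M(m^{(3)}\circ X\dot w)$. For a unit vector $u$ we have $Zu=M(m^{(3)}\circ Xu)\dot w$. By Lemma \ref{norms}(b),
\[
\big(u^T\E_GZ^2\,u\big)^{1/2}\le K\|M(m^{(3)}\circ Xu)\|_F\le K\big(2B\|m\|_X+\|X^Tm^{(3)}\|/\sqrt d\big).
\]
Now \eqref{nck}, the second step and Lemma \ref{norms}(a) prove (a).

(b) Let $P$ be the orthogonal projection onto the column space of $X$. By (X1) its rows have norm at most $C\sqrt{d/n}$. So the rows of both $J$ and $PJ$ have bounded norm, and \eqref{pisier} gives $\|\tilde f\|_\infty\prec1$ and $\|P\tilde f\|_\infty\prec1$. Since $\|P\tilde f\|\le C\sqrt{d/n}\|X^T\tilde f\|$, Lemma \ref{norms}(c) gives
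\[
\|M(P\tilde f\circ\phi''(X\hw_j))\|\le\ell\|P\tilde f\|_\infty+\ell\|X^T\tilde f\|/\sqrt d .
\]

It remains to treat $(I-P)\tilde f$. By \eqref{split}, Lemma \ref{jac} and Lemma \ref{norms}(a),
\[
\|(I-P)J(\hW)\|\le\|J^\perp(\hW)\|+\|p(\hW)-\hat\mu\one\|_X\prec1 .
\]
Apply \eqref{pisier} to $(I-P)\tilde f$ with the seminorm
\[
|a|_*=\sup_{\|w\|\le2d^{50}}\|M(a\circ\phi''(Xw))\| .
\]
Outside a negligible event, $\hw_j$ is among these $w$. It therefore suffices to show that $|a|_*\prec\sqrt{n/d}$ for every centered Gaussian vector $a$ with covariance at most $I$.

By Lemma \ref{norms}(c), replacing $\ip{x_i}u^2$ by $\min(\ip{x_i}u^2,\ell_0/d)$ changes $\sum_ia_i\phi''(\ip w{x_i})\ip{x_i}u^2$ by at most $B\ell_0\|a\|_\infty\prec1$, uniformly over $w$ and unit vectors $u$. For fixed $(w,u)$ the truncated sum is Gaussian, with variance at most $B^2\ell_0^2n/d^2$. It is Lipschitz in $(w,u)$ with constant $Cn\|a\|_\infty$. A net of cardinality $\exp(Cd\log d)$ then shows that its supremum is $\prec\sqrt d\cdot\sqrt n/d=\sqrt{n/d}$. \qed

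\end{document}
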